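# q-ary Sensing versus Linear Sensing: A Sharp Comparison at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $q$-ary compressive sensing, with arbitrary quantizers, to unquantized linear sensing. Signals lie in the unit ball, and Gaussian noise of level $\sigma$ is added before quantization. We prove that any $m$ $q$-ary measurements can be simulated, in total variation, from about $\Psi\log q$ noisy linear measurements, where
$$\sqrt{2\log \Psi}\approx\sqrt{2\log m}+1/\sigma .$$
This holds in every dimension and at every noise level. The simulation adds no adaptivity: a non-adaptive scheme is simulated from a single random matrix. For $q\ge m$ the bound is optimal, up to logarithmic factors and a constant factor in $m$, and it is attained by the simplex (argmax) measurement. As applications we obtain lower bounds for all quantizers on symmetric signal classes, and a tight tradeoff between bits and rounds.

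## 1 Introduction

A signal must be reduced to finitely many bits before it can be stored or transmitted. Compressive sensing (CS) describes what can be recovered from few linear measurements, and $1$-bit CS [5, 17] shows that much of this survives when only their signs are kept. It is then natural to ask how a budget of bits should be divided between the number of measurements and their depth [12].

Mroueh and Rosasco [15] approached this question with a non linear measurement. They record $y=\arg\max_j\langle s_j,Wx\rangle$, where $s_0,\dots,s_{q-1}$ are the vertices of a regular simplex and $W$ is a Gaussian matrix. For a signal in a set $K$ of Gaussian width $w(K)$, they bound the squared error from $m$ such measurements by a multiple of $w(K)/\sqrt{m\log q}$, and they give a similar bound with noise before quantization. This suggests that a $q$-ary measurement is worth about $\log q$ ordinary ones. Their bound concerns one quantizer, one decoder and one loss, and leaves open how much better a $q$-ary measurement can be.

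Lower bounds for arbitrary quantizers have been studied in distributed estimation. The Fisher information of a $q$-ary message has trace $O(\log q)$ [4]. Separate arguments treat sparse vectors [6], block sparse vectors [1] and rank one tensors [7]. For sparse vectors, Acharya et al. [1] found the same rates for bits as for linear measurements. On the other hand, Amiraz, Krauthgamer and Nadler [2] showed that voting for the largest coordinates recovers a sparse support with a sublinear number of bits, once the signal is not too weak.

In this paper we determine the largest advantage that $m$ quantized measurements can have over linear ones, over all quantizers, signal sets and inference tasks. We do so by simulating the quantized measurements themselves, with the same number of rounds of adaptivity.

## 2 Simulating q-ary Measurements

We define the two sensing models in Section 2.1, and state the upper and lower bounds in Sections 2.2 and 2.3. The proofs are in Sections 2.4–2.6.

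Throughout, $\mathbb B^d$ is the Euclidean unit ball, $\gamma$ is the standard Gaussian measure, and $\bar\Phi$ is the tail function of $\mathcal N(0,1)$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mathrm{TV}$ for total variation distance, and $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$.

### 2.1 Sensing and Simulation

Fix $\sigma>0$, and let $x\in\mathbb B^d$ be unknown.

**Definition 1 ($q$-ary Scheme).** A $q$-ary scheme draws a seed $\omega$ and observes
$$y_i=Q_i(x+\sigma g_i),\qquad i=1,\dots,m,$$
where the $g_i\sim\mathcal N(0,I_d)$ are independent. Each $Q_i:\mathbb R^d\to\{0,\dots,q-1\}$ is an arbitrary measurable map, possibly randomized, chosen as a function of $\omega,y_1,\dots,y_{i-1}$.

**Definition 2 (Linear Scheme).** A linear scheme with $N$ measurements draws a seed and observes at most $N$ numbers $\langle a_i,x\rangle+\sigma g_i$, where the $g_i\sim\mathcal N(0,1)$ are independent. Each $a_i\in\mathbb B^d$ is a function of the seed and the earlier observations.

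A scheme of either kind has *$r$ rounds* if its measurements come in $r$ batches, each chosen from the seed and the outcomes of earlier batches only. It is *non-adaptive* if $r=1$.

**Definition 3 (Simulation).** One scheme *$\varepsilon$-simulates* another if a randomized function of its seed and observations has, for every $x\in\mathbb B^d$, a law within total variation $\varepsilon$ of the law of the seed and observations of the other.

Any decoder can be run on the simulated data. Its probability of success changes by at most $\varepsilon$, whatever the task.

**Remark 1 (Connection to $q$-ary CS).** Definition 1 includes $Q(Ax+\sigma g)$ for every matrix with $\|A\|\le1$, since the quantizer can apply $A$ and add the missing noise. For a general $A$, replace $\sigma$ by $\sigma/\|A\|$. In this normalization it includes the noise before quantization model of [15]. Taking $s_j$ proportional to $e_j-\frac1q\mathbf 1$, the simplex measurement $\arg\max_j\langle s_j,z\rangle$ is the index of the largest coordinate of $z\in\mathbb R^q$.

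### 2.2 Simulation Guarantees: Upper Bound

For $m\ge2$ define
$$\Psi(m)=\frac1{\bar\Phi\big(\bar\Phi^{-1}(1/m)+1/\sigma\big)} .$$
As $m\to\infty$ we have $2\log\Psi(m)\sim(\sqrt{2\log m}+1/\sigma)^2$, uniformly in $\sigma$. For fixed $\sigma$,
$$\Psi(m)\sim m\,\exp\Big(\frac{\sqrt{2\log m}}{\sigma}+\frac1{2\sigma^2}\Big).$$

**Theorem 1.** *Let $d,m,r\ge1$, $q\ge2$, $\sigma>0$ and $0<\varepsilon\le1/2$, and put $\Psi=\Psi(Cm/\varepsilon^3)$. Every $r$-round $q$-ary scheme with $m$ measurements is $\varepsilon$-simulated by an $r$-round linear scheme with*
$$N\le \varepsilon^{-4}\,\Psi\,(\log\Psi)^C\,\log q$$
*measurements.*

We make three comments, with $\varepsilon$ fixed.

First, the bound does not depend on $d$. For $\sigma\gtrsim\sqrt{\log m}$ it equals the bit budget $m\log q$, up to powers of $\log m$. For constant $\sigma$ it is $m^{1+o(1)}\log q$. For $\sigma^{-2}=2\kappa\log m$ with $\kappa$ fixed, it is $m^{(1+\sqrt\kappa)^2+o(1)}\log q$.

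Second, the case $r=1$ is the usual setting of CS. There, any family of non linear quantizers can be replaced by one random matrix, chosen before any data are seen. A simulation by adaptive measurements would not give this, because adaptivity can reduce the number of measurements polynomially (Section 3.2).

Third, the result concerns information, and we make no claim about running time. As in Definition 1, each noisy copy of the signal is quantized once.

**Remark 2 (Connection to Other Simulation Theorems).** Theorem 1 is in the spirit of the reduction of turnstile streaming to linear sketching [14], and of the polynomial equivalence between bounded communication and statistical queries [19]. The models and the proofs are different.

### 2.3 Simulation Guarantees: Lower Bound and Converse

**Theorem 2.** *Let $q\ge m\ge C(1+\sigma^2)$. For some $d$, there is a non-adaptive $q$-ary scheme with $m$ measurements such that every linear scheme that $\frac14$-simulates it, in any number of rounds, has*
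$$N\ge\frac{c\,\Psi(m/200)\,\log q}{(1+\sigma^{-2})\log m}.$$

The denominator is at most $C(\log\Psi(m))^2$. So Theorems 1 and 2 match, up to a constant factor in $m$ and a power of $\log\Psi$. Unless the noise is so large that signs already suffice, the scheme consists of simplex measurements with some labels merged. It is a form of the voting rule of [2], and Theorem 1 shows that no quantizer gains more on any task. We do not determine the optimal bound for $q<m$.

The reverse simulation is cheap.

**Proposition 1.** *For $0<\varepsilon\le1/2$, every $r$-round linear scheme with $N$ measurements is $\varepsilon$-simulated by an $r$-round binary scheme with $C(1+1/\sigma)N\log(N/\varepsilon)$ measurements.*

Thus, at a fixed noise level, the number of bits and the number of linear measurements needed for a task agree up to a factor $N^{o(1)}$, allowing a loss $\varepsilon$ in the probability of success. This holds for every task and every number of rounds.

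**Remark 3 (Connection to $1$-bit CS).** The gain in Theorem 2 requires a large alphabet. For $\sigma=1$ and $q=m$, that scheme distinguishes each of $e_1,\dots,e_d$ from $0$ using $d\,e^{-(1-o(1))\sqrt{2\log d}}$ bits. Every binary scheme that does the same needs $cd$ bits (Section 2.6).

### 2.4 Elements of the Proofs

Put $\theta=x/\sigma$ and $R=1/\sigma$, so that $\|\theta\|\le R$ and the noise is standard.

We could sample from $\mathcal N(\theta,I)$ by proposing $X\sim\gamma$ and accepting with probability proportional to $e^{\langle\theta,X\rangle}$. Accuracy $1/m$ takes about $\Psi(m)/m$ proposals. The difficulty is that measuring $\langle\theta,X\rangle$ to constant accuracy takes about $\|X\|^2\approx d$ measurements.

We therefore draw the symbol first, and write a point of its cell as $X=Z+V$. Here $Z$ is a Gaussian vector independent of the symbol, and $\|V\|^2$ is about $\log q$. The term $\langle\theta,V\rangle$ is cheap to measure. The vectors $Z$ are taken from Gaussian sketches shared by all $m$ quantizers, so the terms $\langle\theta,Z\rangle$ are paid for only once. Directions to which the quantizers are more sensitive get larger sketches, as in multilevel Monte Carlo [9].

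We need four lemmas. The first is a standard property of Föllmer's drift [13].

**Lemma 1.** *Let $\phi>0$ be a smooth, bounded probability density with respect to $\gamma$, with bounded gradient. There is a coupling of $Z\sim\gamma$ and $X\sim\phi\gamma$ such that, for all $w$,*
$$\mathbb E\langle w,X-Z\rangle^2\le\mathbb E\langle w,\nabla\log\phi(X)\rangle^2 .$$

*Proof.* Weight the Wiener measure on paths $(X_t)_{t\le1}$ by $\phi(X_1)$, and let $P_t$ be the heat semigroup. By Girsanov's theorem, $X_t-\int_0^tv_s\,ds$ is a Brownian motion, where
$$v_s=\nabla\log P_{1-s}\phi(X_s)=\mathbb E[\nabla\log\phi(X_1)\mid X_s].$$
Take $X=X_1$ and $Z=X_1-\int_0^1v_s\,ds$, and apply Jensen's inequality. ∎

The second says that a small sketch integrates a function with an error governed essentially by its $L^1$ norm. Hypercontractivity was used for a related sampling statement by Klartag and Regev [11].

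**Lemma 2.** *Let $G$ be a standard Gaussian matrix with $n$ columns, let $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$, and put $\mu(f)=\mathbb E_\xi f(G\xi)$. If $0<\beta<1$, $n\ge\beta^{-3}$, and $f\in L^2(\gamma)$ has mean zero, then*
$$\mathbb E\,\mu(f)^2\le\frac{e}{n\beta^2}\|f\|_1^2+5e^{-1/(2\beta)}\|f\|_2^2 .$$

*Proof.* Let $f=\sum_{j\ge1}f_j$ be the Hermite expansion, and let $\xi'$ be an independent copy of $\xi$. Given $\xi,\xi'$, the vectors $G\xi,G\xi'$ are standard Gaussian with correlation $t=\langle\xi,\xi'\rangle$. Hence
$$\mathbb E\mu(f)^2=\sum_j\mathbb E[t^j]\,\|f_j\|_2^2 .$$
The odd moments of $t$ vanish. For even $j\ge2$, Hoeffding's inequality gives $\mathbb E t^j\le\beta^{j-2}/n+2e^{-n\beta^2/2}$.

Nelson's inequality [16] states that $\sum_j\beta^j\|f_j\|_2^2\le\|f\|_{1+\beta}^2$. With $\eta=2\beta/(1+\beta)$, Hölder's inequality gives
$$\|f\|_{1+\beta}^2\le\|f\|_1^{2(1-\eta)}\|f\|_2^{2\eta}\le e\|f\|_1^2+e^{1-1/\eta}\|f\|_2^2 .$$
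For the last step, distinguish whether or not $\|f\|_2^2\le e^{1/\eta}\|f\|_1^2$. The claim follows, since $1/\eta\ge1/(2\beta)$ and $n\beta^2\ge1/\beta$. ∎

The third is a weak form of the chain rule for Hellinger distance (compare [10]).

**Lemma 3.** *Let $P,\hat P$ be laws of $(y_1,\dots,y_m)$, with conditional laws $P_i,\hat P_i$ of $y_i$ given the past. Then*
$$\mathrm{TV}(P,\hat P)\le4\Big(\mathbb E_P\sum_iH^2(P_i,\hat P_i)\Big)^{1/3}.$$

*Proof.* Call the expectation $\kappa$, which we may assume positive, and let $\eta=\kappa^{2/3}$. Define $P'$ by taking $P_i'=\hat P_i$ while $\sum_{j\le i}H^2(P_j,\hat P_j)\le\eta$, and $P'_i=P_i$ afterwards. Let $\bar P$ have conditional laws $(P_i+P'_i)/2$.

The $\chi^2$ divergences of $P_i$ and $P_i'$ from $\bar P_i$ are at most $H^2(P_i,P_i')$. By the chain rule, $\mathrm{KL}(P\|\bar P)$ and $\mathrm{KL}(P'\|\bar P)$ are at most $\eta$. Pinsker's inequality gives $\mathrm{TV}(P,P')\le\sqrt{2\eta}$.

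The laws $P'$ and $\hat P$ agree on sequences for which the full sum is at most $\eta$. Hence $\mathrm{TV}(P',\hat P)\le\kappa/\eta+\sqrt{2\eta}$. Add the two bounds. ∎

The fourth lets us use vectors of any length. A *reading* is an observation $\langle a,\theta\rangle+\mathcal N(0,v)$, with any $a\in\mathbb R^d$ and $v>0$. Its *energy* is $\|a\|^2/v$.

**Lemma 4.** *Let $0<\eta\le1$. A procedure that makes readings of total energy at most $\mathcal E$ in $r$ rounds is $(R\sqrt\eta/2)$-simulated by an $r$-round linear scheme with at most $2\mathcal E/\eta$ measurements.*

*Proof.* Rescale so that every reading has $v=1$. We keep a reserve $S\sim\mathcal N(\Sigma\theta,\Sigma)$, starting from $\Sigma=\eta I$.

Suppose a round asks for $Y\sim\mathcal N(B\theta,I)$, and let $F=B^\top B$. Diagonalize $\Sigma-F$. For each eigenvalue $\lambda<0$, make $\lceil\eta-\lambda\rceil$ measurements along its unit eigenvector $u$. For each measurement, add the outcome times $u$ to $S$, and add $uu^\top$ to $\Sigma$.

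Now $\Sigma\succeq F$. Consider an independent pair $Y\sim\mathcal N(B\theta,I)$ and $S'\sim\mathcal N((\Sigma-F)\theta,\Sigma-F)$. Its sufficient statistic $B^\top Y+S'$ has the law of $S$. So we can sample $(Y,S')$ from $S$ without knowing $\theta$. We keep $S'$ as the new reserve.

The potential $\operatorname{tr}(\eta I-\Sigma)_+$ starts at zero and is nonnegative. Subtracting $F$ raises it by at most $\operatorname{tr}F$. The measurements for $\lambda$ lower it by $\eta-\lambda$, and their number is at most $2(\eta-\lambda)/\eta$. This gives the count.

Finally, replace the initial reserve by a sample of $\mathcal N(0,\eta I)$. This costs at most $R\sqrt\eta/2$ in total variation. ∎

### 2.5 Proof of Theorem 1

Let $\delta=c\varepsilon^3$ with $c$ small, and set
$$\tau=\bar\Phi^{-1}(\delta/m)\ge3,\qquad \Lambda=(\tau+R)^2,\qquad\rho=R+2\Lambda^{-1/2},\qquad\Gamma=e^{\rho\tau+\rho^2/2}.$$
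We have $e^{-u^2}\le\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge3$, and $e^{u^2/2}\bar\Phi(u)$ is decreasing. Therefore
$$\rho^2\le\Lambda,\qquad me^{-\Lambda}\le\delta,\qquad\Lambda\le2\log\Psi(m/\delta),\qquad\Gamma m/\delta\le e^3\,\Psi(m/\delta).\tag{1}$$
Call a variable *lognormal* if it has the law of $e^{vg-v^2/2}$, with $g\sim\mathcal N(0,1)$ and $0\le v\le\rho$. For such a variable $L$,
$$\mathbb E\,L\mathbf 1_{L>\Gamma}=\bar\Phi\Big(\frac{\log\Gamma}v-\frac v2\Big)\le\bar\Phi(\tau)=\frac\delta m.\tag{2}$$

Steps 1–3 are carried out for a fixed seed and a fixed sequence of symbols, which determine $Q_1,\dots,Q_m$. We rescale the quantizers to act on $\theta+g_i$, and omit the index $i$ when it is fixed.

**Step 1: Smoothing.** Let $\alpha=1-1/\Lambda$ and $h=\theta/\sqrt\alpha$. Then $\|h\|^2+2/\Lambda\le\rho^2$. Define
$$u_y(z)=\mathbb P\big(Q(\sqrt\alpha\,z+\sqrt{1-\alpha}\,g)=y\big),\qquad p_y=\gamma(u_y),$$
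and discard the symbols with $p_y=0$. Each remaining $u_y$ is positive, smooth and bounded, with bounded gradient.

Let $X\sim\gamma$, and let $y=Q(\sqrt\alpha X+\sqrt{1-\alpha}\,g)$. The true probability of the symbol $y$ is
$$P_i(y)=\mathbb E\,u_y(X+h)=p_y\lambda_y,\qquad \lambda_y=\mathbb E\big[e^{\langle h,X\rangle-\|h\|^2/2}\mid y\big].\tag{3}$$

Put $U=\nabla\log u_y(X)=\sqrt{\Lambda-1}\;\mathbb E[g\mid X,y]$, and $M_i=\mathbb E\,UU^\top$. Given $(X,y)$, the density of $g$ with respect to $\gamma$ is at most $1/u_y(X)$. Its mean $b$ therefore satisfies
$$e^{\|b\|^2}\le\mathbb E[e^{\langle b,g\rangle}\mid X,y]\le e^{\|b\|^2/2}/u_y(X).$$
Since $\mathbb E\log(1/u_y(X))$ is a conditional entropy, it is at most $\log q$. We obtain, as in [4],
$$M_i\preceq\Lambda I,\qquad\operatorname{tr}M_i\le2\Lambda\log q.\tag{4}$$

**Step 2: Scales.** Let $s_k=2^k\delta/(\Gamma\Lambda)$, and let $D$ be the least positive integer with $s_{D+1}\ge m\Lambda$. Then $D\le C\Lambda$. With $B_{k,i}=s_kI+M_1+\dots+M_i$, define
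$$T_{0,i}=I,\qquad T_{k,i}=I-s_kB_{k,i}^{-1}\quad(1\le k\le D),\qquad T_{D+1,i}=0,$$
and
$$C_{k,i}=T_{k,i}-T_{k+1,i}\qquad(0\le k\le D).$$
The $C_{k,i}$ are positive semidefinite, and their sum over $k$ is $I$. For $k\ge1$, the matrix $T_{k,i}$ increases with $i$ from $T_{k,0}=0$, and
$$\operatorname{tr}T_{k,m}\le2\Lambda m\log q/s_k.\tag{5}$$

Omitting $k$, we have
$$B_{i-1}^{-1}-B_i^{-1}=B_i^{-1}(M_i+M_iB_{i-1}^{-1}M_i)B_i^{-1}\succeq B_i^{-1}M_iB_i^{-1}.$$
Summing over $i$ gives $\sum_i\|M_i^{1/2}(I-T_{k,i})h\|^2\le s_k\|h\|^2$ for $1\le k\le D$. This inequality is trivial for $k=0$, and follows from (4) for $k=D+1$. Hence
$$\sum_i\|M_i^{1/2}C_{k,i}h\|^2\le6\Lambda s_k\qquad(0\le k\le D).\tag{6}$$

**Step 3: Transport.** Write $X=\sum_{k=0}^DC_k^{1/2}X_k$, with independent $X_k\sim\gamma$. We transport one block at a time, following Talagrand [20].

Given $y$ and $X_{>k}$, the density $\phi$ of $X_k$ with respect to $\gamma$ is proportional to $u_y(X)$ integrated over the blocks below $k$. It satisfies the hypotheses of Lemma 1, and
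$$\nabla\log\phi(X_k)=C_k^{1/2}\,\mathbb E[U\mid y,X_{\ge k}].$$
Disintegrating the coupling of Lemma 1 gives a kernel that produces $X_k$ from $(y,X_{>k},Z_k)$. The kernel does not depend on $\theta$.

Draw $y\sim p$ and independent $Z_0,\dots,Z_D\sim\gamma$, and apply the kernels for $k=D,\dots,0$. Call this the *reference experiment*. It reproduces the joint law of $(y,X_0,\dots,X_D)$. In particular, the $X_k$ are independent standard Gaussian vectors. For each $k$, so are the blocks of $(Z_{\le k},X_{>k})$.

The displacements $V_k=X_k-Z_k$ satisfy
$$\mathbb E\,V_kV_k^\top\preceq C_k^{1/2}MC_k^{1/2}.\tag{7}$$
Let $S_k=\sum_{j\le k}\langle C_j^{1/2}h,V_j\rangle$. By (6), (7) and Minkowski's inequality,
$$\sum_i\mathbb E\,S_{k,i}^2\le\Big(\sum_{j\le k}\sqrt{6\Lambda s_j}\Big)^2\le C\,2^k\delta/\Gamma.\tag{8}$$

**Step 4: The simulator.** Let $n_k=2^k\lceil(20\Lambda)^4\rceil$. The simulator draws $\omega$, and independent standard Gaussian $d\times n_k$ matrices $G_k$ for $1\le k\le D$. To *read $a$ with variance $v$* means to observe $\langle a,h\rangle+\mathcal N(0,v)$, which has energy $\|a\|^2/(\alpha v)$. Step $i$ has three parts.

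*(a) Sketches.* For each $k\ge1$ and each dyadic interval $(i',i]$ of integers ending at $i$, read the columns of $(C_{k,i}^{1/2}-C_{k,i'}^{1/2})G_k$ with variance $1/(\Lambda D(1+\log_2m))$. Add the readings along the dyadic decomposition of $(0,i]$, as in the tree mechanism of [8]. Since $C_{k,0}=0$, this gives
$$\zeta_k=G_k^\top C_{k,i}^{1/2}h+\nu g'_k,\qquad\nu^2\le1/(\Lambda D),$$
where the $g'_k$ are standard Gaussian vectors formed from the reading noise.

*(b) Proposals.* Make $\lceil8\Gamma\Lambda\rceil$ independent proposals. For each one, draw $y\sim p$ and uniform $\xi_k\in\{\pm n_k^{-1/2}\}^{n_k}$. Set $Z_k=G_k\xi_k$, and apply the kernels for $k=D,\dots,1$. Read $\sum_{k\ge1}C_k^{1/2}V_k$ with variance $1/\Lambda$, and call the outcome $\zeta$.

*(c) Selection.* Accept each proposal with probability $\min(1,Y/(2\Gamma))$, where
$$Y=e^{\zeta-1/(2\Lambda)}\prod_{k=1}^D\frac{e^{\langle\zeta_k,\xi_k\rangle}}{\prod_{j=1}^{n_k}\cosh(\zeta_{k,j}/\sqrt{n_k})}.$$
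Let $y_i$ be the first accepted symbol. If there is none, use a fixed symbol with $p_y>0$.

The vectors read at step $i$ depend only on $Q_1,\dots,Q_i$ and on the simulator's own randomness. Within a round, the outcomes of readings are used only in (c). So all the readings for one round of the $q$-ary scheme can be made together, and the simulator has $r$ rounds.

**Step 5: Accuracy.** Let $\mathcal W$ collect the matrices $G_k$ and all the noise variables of part (a), indexed by level, column and interval. Let $\hat P_i$ be the law of the simulated $y_i$, given $\omega$, $\mathcal W$ and the earlier symbols. We claim that, for every fixed seed and sequence of symbols,
$$\sum_i\mathbb E_{\mathcal W}H^2(P_i,\hat P_i)\le C\delta.\tag{9}$$
Here $\mathcal W$ has its unconditional law.

Fix $i$. To absorb the noise in $\zeta_k$, append $g_k'^\top$ to $G_k$ as an extra row, and put $w_k=(C_k^{1/2}h,\nu)$ for $k\ge1$. Then $\zeta_k=G_k^\top w_k$. The vector $Z_k$ gains a last coordinate, which the kernel copies into $X_k$ and otherwise ignores. We extend the reference experiment in the same way, and put $w_0=C_0^{1/2}h$. Note that $\sum_k\|w_k\|^2+1/\Lambda\le\rho^2$.

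Let $\mu_k$ be the average of Lemma 2 for $G_k$, and define
$$\ell_k(z)=e^{\langle w_k,z\rangle-\|w_k\|^2/2},\qquad A=\prod_{k\ge1}\mu_k(\ell_k),$$
$$L_{>k}=\prod_{j>k}\ell_j(X_j),\qquad L_{\le k}=\prod_{j\le k}\ell_j(X_j),\qquad L=L_{>k}L_{\le k}.$$
By (3), $\lambda_y=\mathbb E[L\mid y]$ in the reference experiment. In the simulator,
$$Y=\ell_*L_{>0}/A,$$
where $\ell_*$ is an independent factor of mean one, coming from the noise in $\zeta$. After averaging over $\mathcal W$, a single proposal has the law of the reference experiment on the levels $k\ge1$. In particular, $AY$ is lognormal.

*The normalizers.* Let $\mathcal G$ be the event that $\log\mu_k(\ell_k)\ge-\|w_k\|^2/(2\Lambda)$ for all $k\ge1$. On $\mathcal G$, both $A$ and each $\mu_k(\ell_k)$ are at least $1/2$.

Write $\zeta_k=\|w_k\|\,z$ with $z$ standard Gaussian. Since $\log\cosh u\ge u^2/2-u^4/12$,
$$\log\mu_k(\ell_k)\ge\frac{\|w_k\|^2}2\Big(\frac{\|z\|_2^2}{n_k}-1\Big)-\frac{\|w_k\|^4\,\|z\|_4^4}{12n_k^2}.$$
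The required bound holds when $\|z\|_2^2/n_k\ge1-1/(2\Lambda)$ and $\|z\|_4^4\le48n_k$. By the chi-square tail bound and Gaussian concentration, these fail with probabilities at most $e^{-n_k/(16\Lambda^2)}$ and $e^{-\sqrt{3n_k}/2}$. Thus
$$\mathbb P(\mathcal G^c)\le Ce^{-\Lambda}.\tag{10}$$

*The selection.* Put
$$a_y=\mathbb E[\min(Y,2\Gamma)\mid\mathcal W,y],\qquad b_y=\mathbb E[Y\mid\mathcal W,y],$$
and write $|f|_p^2=\sum_yp_yf_y^2$. Then $|\sqrt\lambda|_p=1$. A proposal is accepted with probability $|\sqrt a|_p^2/(2\Gamma)$, and an accepted symbol has law proportional to $p_ya_y$.

If $|\sqrt a-\sqrt\lambda|_p\le1/2$, all proposals are rejected with probability at most $e^{-\Lambda}$. Normalizing $\sqrt a$ at most doubles its distance to the unit vector $\sqrt\lambda$. Therefore
$$H^2(P_i,\hat P_i)\le8\,|\sqrt a-\sqrt\lambda|_p^2+4e^{-\Lambda}.\tag{11}$$
This also holds when the distance exceeds $1/2$, because $H^2\le2$.

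On $\mathcal G$ we have $(Y-2\Gamma)_+\le2AY\mathbf 1_{AY>\Gamma}$. So (2) gives
$$\mathbb E\,\mathbf 1_{\mathcal G}|\sqrt a-\sqrt b|_p^2\le\mathbb E\,\mathbf 1_{\mathcal G}\sum_yp_y(b_y-a_y)\le2\delta/m.\tag{12}$$

*Replacing one sketch at a time.* It remains to compare $b$ with $\lambda$. In the reference experiment, let
$$L^{(k)}=L_{>k}\prod_{j\le k}\ell_j(Z_j),\qquad\Delta_k=\mathbb E\big(\sqrt L-\sqrt{L^{(k)}}\big)^2 .$$
Both $L$ and $L^{(k)}$ are lognormal, and their ratio is $e^{S_k}$. The square inside the expectation is at most $\max(L,L^{(k)})\min(1,S_k^2)$. By (2) and (8),
$$\sum_i\Delta_{k,i}\le\sum_i\big(\Gamma\,\mathbb ES_{k,i}^2+2\delta/m\big)\le C\,2^k\delta.\tag{13}$$

For $1\le k\le D+1$, let $\mathbb E^{(k)}$ denote expectation given $(\mathcal W,y)$, when $Z_j$ is drawn from the sketch for $j\ge k$ and from $\gamma$ for $j<k$. Define
$$f_0(y)=\mathbb E^{(1)}L^{(0)},\qquad f_k(y)=\Big(\prod_{1\le j<k}\mu_j(\ell_j)\Big)\,\mathbb E^{(k)}L .$$
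Then $f_0=Ab$ and $f_{D+1}=A\lambda$. We will use the consequence of the Cauchy–Schwarz inequality
$$\big(\sqrt{\mathbb EI}-\sqrt{\mathbb EJ}\big)^2\le\mathbb E\big(\sqrt I-\sqrt J\big)^2\qquad(I,J\ge0).\tag{14}$$
It gives at once $\mathbb E|\sqrt{f_0}-\sqrt{f_1}|_p^2\le\Delta_0$.

Now let $1\le k\le D$. For given $(y,X_{>k})$, use the kernels of the reference experiment to define
$$F(z)=\mathbb E[L_{\le k}\mid y,X_{>k},Z_k=z],\qquad\bar F=\gamma(F),\qquad\varphi=F-\bar F\ell_k .$$
The function $\varphi$ has mean zero. Up to their common factor $\prod_{1\le j<k}\mu_j(\ell_j)$, we have
$$f_k=\mathbb E^{(k+1)}\big[L_{>k}\,\mu_k(F)\big],\qquad f_{k+1}=\mathbb E^{(k+1)}\big[L_{>k}\,\bar F\,\mu_k(\ell_k)\big].$$
The common factor has mean one, and is independent of the sketches at levels $\ge k$. Moreover $G_k$ is independent of $(y,X_{>k})$, by the order of the transport. Using (14), and $\mu_k(\ell_k)\ge1/2$ on $\mathcal G$, we obtain
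$$\mathbb E\,\mathbf 1_{\mathcal G}\big|\sqrt{f_k}-\sqrt{f_{k+1}}\big|_p^2\le2\,\mathbb E\Big[\frac{L_{>k}}{\bar F}\;\mathbb E_{G_k}\mu_k(\varphi)^2\Big].\tag{15}$$
The outer expectation on the right is in the reference experiment.

We bound the two norms in Lemma 2. Since $|\sqrt{\bar F}-1|\le\|\sqrt F-\sqrt{\ell_k}\|_2$,
$$\|\varphi\|_1\le\big\|\sqrt F-\sqrt{\bar F\ell_k}\big\|_2\,\big\|\sqrt F+\sqrt{\bar F\ell_k}\big\|_2\le4\sqrt{\bar F}\,\big\|\sqrt F-\sqrt{\ell_k}\big\|_2 .$$
Given $(y,X_{>k},Z_k)$, the product $\prod_{j\le k}\ell_j(Z_j)$ has mean $\ell_k(Z_k)$. So (14) yields
$$\mathbb E\big[L_{>k}\|\varphi\|_1^2/\bar F\big]\le16\Delta_k .$$
Next, $\varphi^2\le F^2+\bar F^2\ell_k^2$. Jensen's inequality, applied to $F^2$ and to $1/\bar F$, and then Hölder's inequality give
$$\mathbb E\big[L_{>k}\|\varphi\|_2^2/\bar F\big]\le\|L_{>k}\|_3\,\|L_{\le k}^2\|_3\,\|L_{\le k}^{-1}\|_3+e^{\rho^2}\le2e^{8\Lambda}.$$
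Lemma 2 with $\beta=1/(20\Lambda)$ now bounds (15) by $C\Lambda^2\Delta_k/n_k+Ce^{-2\Lambda}$.

We sum over the levels with the Cauchy–Schwarz inequality, and over $i$ with (13). Since $A\ge1/2$ on $\mathcal G$,
$$\sum_i\mathbb E\,\mathbf 1_{\mathcal G}|\sqrt b-\sqrt\lambda|_p^2\le C\delta+CD\sum_{k=1}^D\Big(\frac{\Lambda^22^k\delta}{n_k}+me^{-2\Lambda}\Big)\le C\delta .$$
Together with (1) and (10)–(12), this proves (9).

Adjoin an independent $\mathcal W$ to the true scheme, and apply Lemma 3 conditionally on $(\omega,\mathcal W)$. The expectation in that lemma is under the true law, where the symbols are independent of $\mathcal W$, so (9) applies. The true and simulated laws of $(\omega,\mathcal W,y_1,\dots,y_m)$ are therefore within $C\delta^{1/3}\le\varepsilon/4$.

**Step 6: Cost.** Again fix the seed and the symbols, and average over $\mathcal W$ and the proposals.

For part (a) we use the Powers–Størmer inequality [18]. It states that, for positive semidefinite $E$ and $E'$, the quantity $\|E^{1/2}-E'^{1/2}\|_F^2$ is at most the trace norm of $E-E'$. Hence
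$$\mathbb E\big\|(C_{k,i}^{1/2}-C_{k,i'}^{1/2})G_k\big\|_F^2\le n_k\operatorname{tr}\big(T_{k,i}-T_{k,i'}+T_{k+1,i}-T_{k+1,i'}\big).$$
The right side telescopes over the dyadic intervals of a given length. By (5), its sum is at most $4\Lambda m\log q\cdot n_k/s_k$, and $n_k/s_k\le C\Lambda^5\Gamma/\delta$. There are at most $C\Lambda$ lengths and $C\Lambda$ levels, and the variance of each reading is at least $c\Lambda^{-3}$.

For part (b), the identity $\sum_kC_k=I$ together with (7) and (4) gives
$$\mathbb E\Big\|\sum_{k\ge1}C_k^{1/2}V_k\Big\|^2\le\sum_{k\ge1}\mathbb E\|V_k\|^2\le2\Lambda\log q .$$
So the total expected energy is at most $\mathcal E_0=\Lambda^C(\Gamma m/\delta)\log q$.

Let $\mathcal E_i$ be the expected energy of step $i$, given $\omega$, $\mathcal W$ and the earlier symbols. We have shown that $\sum_i\mathcal E_i$ has mean at most $\mathcal E_0$ under the true law. Under the simulated law, it therefore exceeds $8\mathcal E_0/\varepsilon$ with probability at most $\varepsilon/8+\varepsilon/4$.

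Consider the steps $i$ with $\sum_{j\le i}\mathcal E_j\le8\mathcal E_0/\varepsilon$. The energy actually spent on them has mean at most $8\mathcal E_0/\varepsilon$. Hence the total energy exceeds $64\mathcal E_0/\varepsilon^2$ with probability at most $\varepsilon/2$. We stop the simulator if it is about to exceed this budget.

Finally, apply Lemma 4 with $\eta=\varepsilon^2/(4\Lambda)$. The total error is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$, and $N\le C\Lambda\mathcal E_0/\varepsilon^4$. By (1), this is the stated bound. ∎

### 2.6 Proofs of Theorem 2, Proposition 1 and Remark 3

*Proof of Theorem 2.* We start with a standard bound for adaptive sensing (compare [3]). For a linear scheme, let $P_0$ and $P_j$ be the laws under $x=0$ and $x=e_j$. The chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le N/(2\sigma^2)$. So some $j$ has $\mathrm{TV}(P_0,P_j)\le\sqrt{N/(4\sigma^2d)}$.

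Say that a $q$-ary scheme is *separating* if its laws under $0$ and $e_j$ are at distance at least $3/4$, for every $j$. A linear scheme that $\frac14$-simulates a separating scheme must have $N\ge\sigma^2d/4$. It remains to construct a separating scheme with $d$ large.

Let $n=\lfloor\Psi(m/200)\rfloor$, and suppose first that $n\ge m$. Split $n$ coordinates into $m$ groups of size at most $2n/m$. Each measurement reports the group that contains the largest coordinate.

Under $x=0$, the group of $j$ is reported at most twice in expectation. Under $x=e_j$, let $u=\bar\Phi^{-1}(200/m)+1/\sigma$, so that $\bar\Phi(u)\le1/n$. Coordinate $j$ of $\theta+g$ exceeds $u$ with probability $200/m$. All other coordinates stay below $u$ with probability at least $(1-1/n)^{n-1}\ge1/e$. So the number of reports of the group of $j$ is binomial with mean at least $73$.

By the inequalities of Markov and Chebyshev, the event of at least $16$ reports has probability at most $1/8$ under $0$, and at least $7/8$ under $e_j$. One $q$-ary symbol holds the reports for $\lfloor\log q/\log m\rfloor$ disjoint blocks of $n$ coordinates. This gives a separating scheme with $d=n\lfloor\log q/\log m\rfloor$, and the bound follows.

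If $n<m$, then $\Psi(m/200)<m$. Let each symbol hold the signs of $\lfloor\log_2q\rfloor$ coordinates, and measure each coordinate $T=\lceil C(1+\sigma^2)\rceil$ times. By Hoeffding's inequality the scheme is separating, with $d=\lfloor m/T\rfloor\lfloor\log_2q\rfloor$. Hence $N\ge cm\log q/(1+\sigma^{-2})$. ∎

*Proof of Proposition 1.* We must sample $\mathcal N(b,1)$, where $b=\langle a,\theta\rangle$ and $|b|\le R$. A quantizer can form $Y\sim\mathcal N(b,1)$. Take $t\sim\mathcal N(0,v)$ from the seed, with $v=2+R^2$. The quantizer outputs $1$ with probability $e^{-(t-Y)^2/2}$.

The output is $1$ with probability $(v+2)^{-1/2}e^{-b^2/(2v+4)}\ge c/(1+R)$. Given this, $t(v+2)/v$ is Gaussian with mean $b$ and variance $2(v+2)/v\le4$. Averaging four such values and adding noise gives an exact sample. Among $C(1+R)\log(N/\varepsilon)$ parallel trials there are four successes, except with probability $\varepsilon/N$. ∎

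*Proof of Remark 3.* The number of bits follows from $d=\lfloor\Psi(m/200)\rfloor$. For the lower bound, the functions $e^{z_j-1/2}-1$ are orthogonal in $L^2(\gamma)$, with squared norm $e-1$. Apply Bessel's inequality to the two cells of a binary quantizer. It shows that the laws of one bit satisfy
$$\sum_jH^2(P_0,P_j)\le\sum_j\chi^2(P_j\|P_0)\le2(e-1).$$
By Lemma 3, a separating binary scheme needs $cd$ measurements. ∎

## 3 Applications to Recovery

We give two consequences that rely on the preservation of rounds. Section 3.1 concerns non-adaptive sensing, and Section 3.2 concerns a bounded number of rounds. In both, $\sigma$ is fixed and recovery must succeed with probability $3/4$ for each signal. Theorem 1 with $\varepsilon=1/12$ then gives a linear scheme with $N\le m^{1+o(1)}\log q$ that succeeds with probability $2/3$.

### 3.1 Symmetric Signal Classes

Call $K\subset\mathbb B^d$ *symmetric* if it is invariant under a compact group of orthogonal matrices that acts irreducibly on $\mathbb R^d$. Examples are sparse vectors, group sparse vectors with disjoint groups of equal size, $\ell_p$ balls, and low rank matrices and tensors.

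**Corollary 1.** *Let $K$ be symmetric, and suppose it contains $J\ge4$ points with pairwise distances in $(2\eta,20\eta]$. Every non-adaptive $q$-ary scheme that recovers the signals of $K$ to within $\eta$ satisfies*
$$m^{1+o(1)}\log q\ \ge\ c\,\frac{\sigma^2d\,\log J}{\eta^2}.$$

*Proof.* Let $B$ be the random matrix of the simulating scheme, so that $\|B\|_F^2\le N$. Let $O$ be an independent, Haar distributed element of the group. By irreducibility, $\mathbb E\,(Ov)(Ov)^\top=\|v\|^2I/d$ for every $v$.

Choose one of the $J$ points uniformly, apply $O$ to it, and reveal $O$ and the seed. The average divergence between two hypotheses is at most $200N\eta^2/(\sigma^2d)$. Fano's inequality gives
$$\tfrac23\log J-\log2\le200N\eta^2/(\sigma^2d).\qquad∎$$

The right side is the classical local entropy bound for isotropic linear measurements. The factor $d$ appears because the sensing vectors have norm one. So the same bound holds, up to $m^{o(1)}$, for every choice of quantizers.

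### 3.2 Tree Sparse Signals

Index the coordinates by the non-root vertices of an $n$-ary tree of depth $t$. Let $x$ be $t^{-1/2}$ times the indicator of a path from the root to a leaf. This is a simple model for the wavelet coefficients of an isolated singularity.

**Corollary 2.** *Fix $t$ and $r$. As $n\to\infty$, the least bit budget $m\log_2q$ with which an $r$-round scheme identifies the path is $n^{\lceil t/r\rceil+o(1)}$.*

*Proof.* Let $j=\lceil t/r\rceil$. For the upper bound, descend up to $j$ levels in each round. Measure the sign of each of the at most $n^j$ candidate vertices $O(\log n)$ times.

For the lower bound, take a uniformly random path. Run the simulating linear scheme, but answer round $i$ according to $x^{(i)}$, the truncation of $x$ to depth $i(j-1)$. Since $r(j-1)<t$, the leaf is then found with probability at most $1/n$.

In this run, the matrix $B_i$ of round $i$ depends on the path only through its first $(i-1)(j-1)$ vertices. Given those, each vertex in the support of $x-x^{(i)}$ is uniform among at least $n^j$ vertices of its level. By the Cauchy–Schwarz inequality,
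$$\mathbb E\|B_i(x-x^{(i)})\|^2\le\mathbb E\|B_i\|_F^2/n^j .$$
The divergence of this run from the true one is therefore at most $N/(2\sigma^2n^j)$. Pinsker's inequality gives $N\ge c\sigma^2n^j$. ∎

Taking $t=r+1$ shows that, for every $r$, one more round can reduce the bit budget from $n^{2+o(1)}$ to $n^{1+o(1)}$.
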